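# How Well Can Singular Values Be Controlled in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an affine subspace of $n\times n$ matrices, with $n$ part of the input, is known to contain a rotation. Finding the rotation is NP-hard. This paper asks how good a substitute can be found efficiently.

Among the matrices in the subspace with largest singular value at most $1+1/n$, a randomized polynomial-time algorithm finds one with smallest singular value at least $n^{-O(n)}$. The algorithm does not control the sign of the determinant. We prove that its guarantee is optimal up to the constant in the exponent: for some $c>0$, exceeding $n^{-cn}$ is NP-hard.

We also consider the condition number alone, with no bound on the largest singular value. For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish a linear subspace containing a rotation from one in which all condition numbers are at least $2^{n^{1-\eta}}$. If the rotation is replaced by a matrix of condition number at most $1+\varepsilon$, for any fixed $\varepsilon>0$, the gap grows to $2^{cn}$. These lower bounds hold with or without an orientation constraint.

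**Keywords:** singular values, condition number, semidefinite programming, hardness of approximation

## 1 Introduction

Many geometric algorithms look for a matrix that satisfies linear constraints and distorts lengths as little as possible. An upper bound on the singular values is a convex constraint, but a lower bound is not.

[Kovalsky et al. 2014] impose the lower bound, in any dimension, through the convex sets
$$R\mathcal C_\gamma=\{A:\ R^TA+A^TR\succeq 2\gamma I\},\qquad R\in SO(n).$$
These sets are maximal, and together they cover all orientation preserving matrices with $\sigma_{\min}\ge\gamma$. Once a suitable $R$ is known, the problem is a semidefinite program (SDP). Their method therefore starts from a feasible rotation, a requirement they list as a limitation.

The goal of this paper is to determine the price of not knowing $R$. We take the most favorable case, in which the constraints are linear and some rotation satisfies them exactly. One SDP with the right $R$ would then return a matrix with no distortion at all. One might expect that, without it, some efficient algorithm could still keep the distortion polynomial in $n$.

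No algorithm can do this unless P = NP. We prove the following.

- Subject to $\sigma_{\max}\le 1+1/n$, and with no orientation constraint, randomized polynomial time achieves $\sigma_{\min}\ge n^{-O(n)}$. Exceeding $n^{-cn}$ is NP-hard (Theorems 1 and 2).
- With no bound on $\sigma_{\max}$, it is NP-hard to reach condition number below $2^{n^{1-\eta}}$. The bound becomes $2^{cn}$ if the promised matrix only has condition number at most $1+\varepsilon$ (Theorem 3).

The algorithm merely perturbs a feasible point at random. In the worst case, no polynomial-time scheme for choosing and updating rotations improves on it, except in the constant of the exponent.

The main construction is a linear parametrization of Hessenberg matrices by correlations. The matrix is orthogonal when the correlations come from a single sign vector. When they are weak, each row contributes a polynomially small factor, and all these factors accumulate in *one* singular value.

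Our results concern growing $n$. They make no claim about the $3\times3$ Jacobians of tetrahedral meshes.

## 2 Previous work

Bounded distortion constraints are treated by convex restriction in [Lipman 2012; Kovalsky et al. 2014] and by projection in [Aigerman and Lipman 2013]. These methods are local. For positive semidefinite matrices the condition number can be minimized globally [Maréchal and Ye 2009; Lu and Pong 2011]. [Ramachandran et al. 2024] identify classes of linear constraints under which a rotation can be found efficiently. In general that task is NP-hard, since for diagonal matrices it asks for a sign vector in an affine subspace. This observation gives no exponential gap.

A *nonsingular* matrix in a subspace can be found by random substitution [Lovász 1979], and Theorem 1 is a quantitative form of that idea. It is NP-hard to decide whether a box of matrices contains a singular one [Poljak and Rohn 1993], or a stable one [Blondel and Tsitsiklis 1997]. Selecting a well-conditioned subset of columns is hard to approximate [Çivril and Magdon-Ismail 2009; Ipsen and Saibaba 2025], but there the feasible set is discrete. We know of no earlier inapproximability result for the best-conditioned matrix in a subspace.

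We use several existing ideas. Orthogonal Hessenberg matrices are classical [Gragg 1986]. Lemma 2 is a gap statement for convex maximization, in the tradition of [Bellare and Rogaway 1995]. Its proof combines moment matrices [Lasserre 2001], conditioning [Barak et al. 2011] and expander walks [Ajtai et al. 1987]. Lemma 3 is an elementary instance of the localized pseudomodes of [Trefethen and Chapman 2004]. The linear encoding of Smooth Label Cover in Section 5 follows [Guruswami et al. 2012; Briët et al. 2015].

## 3 Preliminaries and problem statement

**Definitions and notations.** The condition number is $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, with $\kappa(A)=\infty$ for singular $A$. We write $\oplus$ for the block diagonal sum. The matrix $A\oplus A$ has the same extremal singular values as $A$ and has non-negative determinant. It is a rotation whenever $A$ is orthogonal. Subspaces are given by rational data, and running time is measured in bit operations.

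**Goal and approach.** Given an affine subspace $\mathcal A\subset\mathbb R^{n\times n}$ and a bound $\Gamma$, we study
$$\max\ \sigma_{\min}(A)\quad\text{s.t.}\quad A\in\mathcal A,\ \ \sigma_{\max}(A)\le\Gamma. \tag{1}$$
Given a linear subspace $\mathcal L$, we study
$$\min\ \kappa(A)\quad\text{s.t.}\quad A\in\mathcal L. \tag{2}$$
We prove that it is NP-hard to distinguish instances with a very good solution from instances with only very poor ones. Solutions can be checked efficiently. An algorithm beating our bounds would therefore give P = NP, or RP = NP if it is randomized.

**Cited results.** Besides the ellipsoid method [Grötschel et al. 1988], we use four facts.

**(F1)** [Brudnyi and Ganzburg 1973] Let $p$ be a polynomial of degree at most $n$, let $K\subset\mathbb R^d$ be a convex body, and let $E\subset K$ have positive measure. Then $\sup_K|p|\le(4d|K|/|E|)^n\sup_E|p|$.

**(F2)** [Håstad 2001] Consider CNF formulas with three distinct variables per clause. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a tenth of the clauses.

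**(F3)** [Hoory et al. 2006] There is a constant $D$ such that, for every perfect square $N$, a $D$-regular multigraph on $N$ vertices can be constructed in polynomial time whose nontrivial normalized eigenvalues all lie in $[-0.01,0.01]$. A fixed power of the Margulis–Gabber–Galil graph suffices.

**(F4)** [Khot 2002; Guruswami et al. 2012], as stated in [Briët et al. 2015, Theorem 2.1]. A Smooth Label Cover instance consists of a regular graph $(V,E)$ and maps $\pi_{ev}:[k]\to[k']$, one for each endpoint $v$ of each edge $e$. A labeling $\ell:V\to[k]$ satisfies $e=vw$ if $\pi_{ev}(\ell_v)=\pi_{ew}(\ell_w)$. There are constants $k,k'$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than $1/2000$ of the edges. This holds even when, for all $v$ and all $\ell\ne\ell'$,
$$\Pr_{e\ni v}[\pi_{ev}(\ell)=\pi_{ev}(\ell')]\le 1/200 .$$

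## 4 Maximizing the smallest singular value

### 4.1 What polynomial time achieves

> **Algorithm 1: Random perturbation**
>
> **Input:** an affine subspace $\mathcal A$ of dimension $d\ge1$.
>
> 1. Find a rational $A_0\in\mathcal A$ with $\sigma_{\max}(A_0)\le1+1/(2n)$.
> 2. Compute a Frobenius-orthogonal rational basis $E_1,\dots,E_d$ of $\mathcal A-A_0$ with $\frac12\le\|E_i\|_F\le1$.
> 3. Draw $t$ uniformly from the cube $K=[-\frac1{2n^2},\frac1{2n^2}]^d$.
>
> **Output:** $A(t)=A_0+\sum_i t_iE_i$.

**Theorem 1.** *Let a rational $\gamma\in(0,1]$ be given, and suppose $\mathcal A$ contains a matrix with all singular values in $[\gamma,1]$. In polynomial time, and with probability at least $1/2$, one can find $A\in\mathcal A$ with*
$$\sigma_{\max}(A)\le1+1/n,\qquad\sigma_{\min}(A)\ge\big(\gamma/(10n)^5\big)^n .$$

*Proof.* The case $d=0$ is trivial. Otherwise run Algorithm 1. Step 1 minimizes a convex function to additive accuracy $1/(2n)$, which the ellipsoid method does in polynomial time. Since $d\le n^2$, every $t\in K$ gives $\sigma_{\max}(A(t))\le1+1/n$.

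Let $p(t)=\det A(t)$ and let $A(t^*)$ be the promised matrix. Then $\|A(t^*)-A_0\|_F\le3\sqrt n$, so $t^*\in\lambda K$ for $\lambda=12n^{5/2}$. Chebyshev's bound on the growth of a polynomial, applied on the line through $0$ and $t^*$, gives
$$\gamma^n\le|p(t^*)|\le(2\lambda)^n\sup_K|p| .$$
By (F1), $|p(t)|\ge(8n^2)^{-n}\sup_K|p|$ with probability at least $1/2$. In that event
$$\sigma_{\min}(A(t))\ge\frac{|p(t)|}{(1+1/n)^{n-1}}\ge\frac1e\Big(\frac{\gamma}{192\,n^{9/2}}\Big)^n .$$
This is more than twice the claimed bound, so polynomially many bits of $t$ suffice. □

By scaling, the theorem also applies to problem (2). If the optimum is at most a given $\kappa_0$, it finds a matrix with $\kappa\le2\big((10n)^5\kappa_0\big)^n$.

### 4.2 From weak correlations to a small singular value

Fix $a,b>0$ with $a^2+b^2=1$ and an integer $r\ge2$. Put $b_0=b_r=1$ and $b_j=b$ for $0<j<r$. For an array $C=(C_{ji})_{0\le i<j\le r}$, let $H(C)$ be the matrix with rows $j=1,\dots,r$, columns $i=0,\dots,r-1$, and entries
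$$H(C)_{ji}=\begin{cases}b_ib_j\,a^{j-i-1}\,C_{ji}&i<j,\\-a&i=j,\\0&i>j.\end{cases}$$
It is an affine function of $C$. Call $j\in\{1,\dots,r\}$ *weak* if $|C_{ji}|\le a^2$ for all $i\ge0$ with $j-i\in\{1,2\}$.

**Lemma 1.** *(i) If $C_{ji}=\xi_j\xi_i$ for signs $\xi_0,\dots,\xi_r$, then $H(C)$ is orthogonal.*

*(ii) If all $|C_{ji}|\le2$ and at most $r/8$ indices are not weak, then $\sigma_{\min}(H(C))\le(4a^{1/6})^r$.*

*Proof.* (i) First let all the signs be $+1$. Given $v_0,\dots,v_{r-1}$, set $s_0=v_0$ and
$$s_j=as_{j-1}+bv_j,\qquad o_j=bs_{j-1}-av_j\qquad(1\le j<r).$$
Each step preserves the sum of squares, and $H(C)v=(o_1,\dots,o_{r-1},s_{r-1})$. Hence $H(C)$ is orthogonal. For general signs, row $j$ is multiplied by $\xi_j$ and column $i$ by $\xi_i$. This leaves the entries $-a$ unchanged and preserves orthogonality.

(ii) Set $v_0=1$ and
$$v_j=\sum_{i<j}b_ib_j\,a^{j-i-2}\,C_{ji}\,v_i\qquad(1\le j\le r).$$
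Then $H(C)$ maps $(v_0,\dots,v_{r-1})$ to $(0,\dots,0,av_r)$. Thus $\sigma_{\min}(H(C))\le|v_r|$.

Expand $v_r$ as a sum over the $2^{r-1}$ increasing paths from $0$ to $r$. A step from $i$ to $j$, of length $g=j-i$, contributes a factor of modulus at most $a^{g-2}|C_{ji}|$. This is always at most $2a^{g/3-4/3}$.

If $j$ is weak, the factor is at most $2a^{g/3}$. For $g\le2$ this follows from $|C_{ji}|\le a^2$, and for $g\ge3$ from $g-2\ge g/3$.

A path has at most $r$ steps and their lengths sum to $r$. At most $r/8$ of the steps end at indices that are not weak. Each path therefore contributes at most $2^ra^{r/3-r/6}$. Summing over the paths proves the claim. □

### 4.3 The matching lower bound

To obtain a bound of the form $n^{-cn}$ we need $a$ to be polynomially small. The next lemma, proved in the Appendix, supplies correlations that are weak enough. By repeating all clauses equally often, we may assume in (F2) that the number of clauses $N$ is a perfect square larger than any given constant.

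**Lemma 2.** *From such a formula one can compute in polynomial time an affine space $\mathcal X$ of symmetric $F\times F$ matrices with unit diagonal, and a list of indices $S_1,\dots,S_M$, with the following properties. Write $Y(X)$ for the $M\times M$ matrix $(X_{S_iS_j})$.*

*(i) If the formula is satisfiable, then $\mathcal X$ contains $\xi\xi^T$ for some $\xi\in\{\pm1\}^F$.*

*(ii) If every assignment violates at least $N/10$ clauses, then every $X\in\mathcal X$ with $X\succeq-I/N$ satisfies $\|Y(X)\|_F^2\le N^{-1/50}M^2$.*

**Theorem 2.** *For every fixed $\eta\in(0,1]$ there is $c>0$ such that, given an affine subspace $\mathcal A\subset\mathbb R^{n\times n}$, it is NP-hard to distinguish between the following cases:*

- *$\mathcal A$ contains a rotation;*
- *every $A\in\mathcal A$ with $\sigma_{\max}(A)\le1+n^{-\eta}$ has $\sigma_{\min}(A)\le n^{-cn}$.*

*This holds even when $\det A\ge0$ on all of $\mathcal A$.*

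*Proof.* Apply Lemma 2. Let $h=\lfloor N^{1/300}\rfloor$, and take the rational numbers $a=2h/(h^2+1)$ and $b=(h^2-1)/(h^2+1)$. Since $1/h\le a\le2/h$, for large $N$ we have
$$a^4\ge16N^{-1/50},\qquad4a^{1/6}\le N^{-1/2000}. \tag{3}$$

Let $(\omega_j)_{j\in\mathbb Z}$ be a de Bruijn sequence over $[M]$ of period $M^3$, in which every ordered triple occurs once per period. It is found by an Euler tour. Let $r$ be the least multiple of $M^3$ with $r\ge(NF)^{1/\eta}$. For $X\in\mathcal X$ define
$$C_{ji}=Y(X)_{\omega_j\omega_i},\qquad B=I-\tfrac2FX,\qquad A(X)=H(C)\oplus H(C)\oplus B\oplus B .$$
Let $\mathcal A$ be the image of this affine map. Its matrices have non-negative determinant. Their order is $n=2(r+F)\le4r$, and $n\le N^{K}$ for a constant $K=K(\eta)$.

If the formula is satisfiable, take $X=\xi\xi^T$. Then $B$ is a reflection, and $H(C)$ is orthogonal by Lemma 1(i). So $A(X)$ is a rotation.

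Now suppose every assignment violates at least $N/10$ clauses, and that $\sigma_{\max}(A(X))\le1+n^{-\eta}$. Then $B\preceq(1+\frac1{NF})I$, so $X\succeq-I/N$. As $X$ has unit diagonal, its entries have modulus at most $2$.

As $j$ runs over $1,\dots,r$, each of the pairs $(\omega_j,\omega_{j-1})$ and $(\omega_j,\omega_{j-2})$ is uniformly distributed on $[M]^2$. By Lemma 2(ii), Markov's inequality and (3), the fraction of indices that are not weak is at most $2N^{-1/50}/a^4\le1/8$. Lemma 1(ii) now gives
$$\sigma_{\min}(A(X))\le N^{-r/2000}\le n^{-n/(8000K)} .\qquad\square$$

With $\gamma=1$, Theorems 1 and 2 show that the approximation threshold of problem (1) under the rotation promise is $n^{-\Theta(n)}$, for $\Gamma=1+n^{-\eta}$.

**Orientation preserving matrices.** Theorem 2 is unaffected by adding the constraint $\det A\ge0$. Theorem 1 ignores that constraint, and this cannot be avoided in general.

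**Corollary 1.** *For every fixed $\eta\in(0,1]$, given an affine subspace that contains a rotation, it is NP-hard to find a member with $\sigma_{\max}\le1+n^{-\eta}$ and positive determinant.*

*Proof.* Use the matrices $B\oplus B\oplus(I-\frac2MY(X))\oplus(-1)\oplus I$, where the last block makes $n\ge(NF)^{1/\eta}$. For $X=\xi\xi^T$ the third block is a reflection, so the whole matrix is a rotation. In the unsatisfiable case of (F2), the bound on $\sigma_{\max}$ forces $\|Y(X)\|_F<M/2$. The third block is then positive definite, and the determinant is at most zero. □

In particular, it is NP-hard to find an initial rotation $R$ for which $R\mathcal C_\gamma$ meets the feasible set of (1), with this $\Gamma$, for any $\gamma>0$.

## 5 Minimizing the condition number

The proof of Theorem 2 uses the bound on $\sigma_{\max}$ to impose a semidefinite constraint. Problem (2) has no such bound, so it needs a construction that is insensitive to scale.

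**Theorem 3.** *Given a linear subspace $\mathcal L\subset\mathbb R^{n\times n}$ on which $\det A\ge0$, the following distinctions are NP-hard.*

*(a) For every fixed $\eta\in(0,1)$: either $\mathcal L$ contains a rotation, or every $A\in\mathcal L$ has $\kappa(A)\ge2^{n^{1-\eta}}$.*

*(b) For an absolute constant $c>0$ and every fixed $\varepsilon>0$: either some $A\in\mathcal L$ has $\kappa(A)\le1+\varepsilon$, or every $A\in\mathcal L$ has $\kappa(A)\ge2^{cn}$.*

### 5.1 A test for spread vectors

For $p\in\mathbb R^3$ and an integer $L\ge1$, define a matrix $G(p)$ of order $2L$, with indices modulo $2L$, by
$$(G(p)u)_j=\begin{cases}p_1u_j-(p_2+p_3)u_{j+1}&0\le j<L,\\p_1u_j-(p_2-p_3)u_{j+1}&L\le j<2L.\end{cases}$$
For $\mu\in\mathbb R^k$ and a map $\phi:[k]\to\{\pm e_1,\pm e_2,\pm e_3\}$, put $G_\phi(\mu)=G\big(\sum_\ell\mu(\ell)\phi(\ell)\big)$. This is linear in $\mu$, and it is a signed permutation matrix when $\mu$ is a standard basis vector. Call $\mu\neq0$ *spread* if $\|\mu\|_\infty\le\|\mu\|_1/10$.

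**Lemma 3.** *If $\mu$ is spread, there are $\phi$, $\tau$, and a vector $u$ with $u_0=1$ such that*
$$G_\phi(\mu)u=\tau e_L,\qquad|\tau|\le2^{-L}\min\{\|\mu\|_1,\ \sigma_{\max}(G_\phi(\mu))\}.$$

*Proof.* Distribute the coordinates among three groups, always adding to the group of least $\ell_1$ mass. The final masses $p_1\le p_2\le p_3$ differ by at most $\|\mu\|_1/10$, so $p_1\ge\frac4{15}\|\mu\|_1$. Choose $\phi$ to record the group and the sign of each coordinate. Then $G_\phi(\mu)=G(p)$, and
$$\alpha=\frac{p_1}{p_2+p_3},\qquad\beta=\frac{p_2-p_3}{p_1}$$
have modulus at most $1/2$.

Set $u_j=\alpha^j$ for $0\le j\le L$ and $u_j=\beta^{2L-j}$ for $L<j\le2L$. Every row except row $L$ vanishes on $u$, and row $L$ gives $\tau=p_1(\alpha^L-\beta^L)$. Thus $|\tau|\le2^{-L}(p_2+p_3)$. Finally, $p_2+p_3$ is at most $\|\mu\|_1$ and is the modulus of an entry of $G(p)$. □

Given an instance of (F4), introduce variables $t\in\mathbb R$ and $\mu_v\in\mathbb R^k$ for $v\in V$. Impose the homogeneous linear equations
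$$\sum_\ell\mu_v(\ell)=t\quad(v\in V),\qquad\pi_{ev}\mu_v=\pi_{ew}\mu_w\quad(e=vw), \tag{4}$$
where $(\pi\mu)(j)=\sum_{\pi(\ell)=j}\mu(\ell)$. A satisfying labeling gives the solution $t=1$, $\mu_v=e_{\ell_v}$. The following converse is proved in the Appendix.

**Lemma 4.** *In the unsatisfiable case of (F4), in every solution of (4) with $t\ne0$, at least a quarter of the vectors $\mu_v$ are spread.*

List the $J=6^k|V|$ matrices $G_\phi(\mu_v)$ as $G_1,\dots,G_J$.

*Proof of Theorem 3(a).* Let $A'=(t)\oplus G_1\oplus\dots\oplus G_J$. Let $\mathcal L$ consist of the matrices $A'\oplus A'$, as $(t,\mu)$ ranges over the solutions of (4). A satisfying labeling gives a rotation. In the unsatisfiable case, either $t=0$ and $A'$ is singular, or Lemmas 3 and 4 give $\kappa(A')\ge2^L$. Since $n\le6JL$, the choice $L=\lceil(6J)^{1/\eta}\rceil$ makes $L\ge n^{1-\eta}$. □

### 5.2 Multiplying the penalties

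Part (a) uses only the worst block. For part (b) we couple the blocks weakly, so that the effects of all spread vectors multiply. Complex coefficients prevent the other blocks from cancelling the gain.

*Proof of Theorem 3(b).* Fix a positive rational $\delta\le\min(\varepsilon,1)/6$. We build a complex matrix $A'$ in $J'=J+k|V|^2$ stages. It acts on scalars $z_0,\dots,z_{J'}$ and vectors $u_1,\dots,u_J\in\mathbb C^{2L}$.

Its first output is $tz_0$. Stage $j\le J$ has the outputs
$$G_ju_j-\delta t\,z_{j-1}e_L,\qquad tz_j-\delta t\,z_{j-1}-\mathrm i\,\delta t\,(u_j)_0 .$$
Each pair $(v,\ell)$ is assigned $|V|$ of the remaining stages. Such a stage $j$ has the output
$$tz_j-\delta\big(t+\mathrm i\,\mu_v(\ell)\big)z_{j-1}.$$
The matrix $A'$ is real-linear in $(t,\mu)$. It is block lower triangular, with diagonal blocks $t$ and $G_j$.

Let $\mathcal L$ consist of the real forms $\left(\begin{smallmatrix}\operatorname{Re}A'&-\operatorname{Im}A'\\ \operatorname{Im}A'&\operatorname{Re}A'\end{smallmatrix}\right)$ over all solutions of (4). Each has the same condition number as $A'$ and has determinant $|\det A'|^2\ge0$.

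For a satisfying labeling, the block diagonal part of $A'$ is orthogonal. The remainder has absolute row and column sums at most $2\delta$. Hence $\kappa(A')\le(1+2\delta)/(1-2\delta)\le1+\varepsilon$.

In the unsatisfiable case we may assume that $A'$ is invertible, and scale it so that $t=1$. Then $\sigma_{\max}(A')\ge1$. Consider the vector whose first output is $1$ and whose other outputs vanish. It has $z_0=1$ and
$$z_j=\delta(1+\mathrm i\,\delta g_j)z_{j-1}\quad(j\le J),\qquad z_j=\delta(1+\mathrm i\,\mu_v(\ell))z_{j-1}\quad(j>J),$$
where $g_j=(G_j^{-1}e_L)_0$ is real. Every factor in parentheses has modulus at least $1$.

Let $\rho=\max(1,\max_v\|\mu_v\|_\infty)$ and $s=\lceil|V|/4\rceil$. By Lemmas 3 and 4, at least $s$ of the first $J$ stages have $|g_j|\ge2^L/(k\rho)$. The factors in parentheses of the later stages have product of modulus at least $\rho^{|V|}\ge\rho^s$. The scale $\rho$ therefore cancels:
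$$\kappa(A')\ge|z_{J'}|\ge\delta^{J'}\big(\delta2^L/k\big)^s .$$
Choose $L$ of polynomial size with $L>J'$ and $2^{L/2}\ge k\delta^{-J'-1}$. Then $\kappa(A')\ge2^{Ls/2}\ge2^{L|V|/8}$, while
$$n=2(1+J'+2JL)\le6^{k+1}|V|L .$$
This proves the claim with $c=6^{-k-1}/8$. □

## 6 Concluding remarks

With $\sigma_{\max}\le1+1/n$ and no orientation constraint, we have determined how large a smallest singular value can be secured efficiently in an affine subspace containing a rotation. Unless RP = NP, it is $n^{-\Theta(n)}$. Thus the initial rotation in the framework of [Kovalsky et al. 2014] carries information that no efficient procedure can replace in general.

Two gaps remain for the condition number alone. Under the promise $\kappa\le1+\varepsilon$, the threshold lies between $2^{cn}$ and $2^{O(n\log n)}$. Under the promise of an exact rotation, our lower bound is only $2^{n^{1-\eta}}$. The constants in our exponents are small, and the constructions are worst-case. Whether the special structure of simplicial maps permits better guarantees is a separate question.

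## Appendix

**Proof of Lemma 2.**

*Construction.* Place the graph of (F3) on the clauses, and let $m=\lceil\log_2N\rceil$. For a clause $u$ or a walk $w$, write $V(u)$ or $V(w)$ for the set of variables involved. Walks are counted with edge multiplicities.

Let $\mathcal F$ consist of all subsets of the sets $V(w)\cup V(w')\cup V(w'')$, where $w,w',w''$ are walks with $m$ vertices. Its size $F$ is at most $(ND^{m-1})^32^{9m}$, which is polynomial in $N$.

Boolean variables take the values $\pm1$, and $\chi_U(x)=\prod_{i\in U}x_i$. Introduce one unknown $y_U$ for each set $U=S\triangle T$ with $S,T\in\mathcal F$. Define a linear functional by $\widetilde{\mathbb E}\chi_U=y_U$. Let $\mathcal X$ consist of the matrices $X=(y_{S\triangle T})_{S,T\in\mathcal F}$ such that
$$y_\emptyset=1,\qquad\widetilde{\mathbb E}\,\mathbf 1[u\text{ is violated}]=0\quad\text{for every clause }u .$$
A satisfying assignment $x$ gives the member $\xi\xi^T$ with $\xi_S=\chi_S(x)$, which proves (i). In particular, if $\mathcal X$ is empty, the formula is unsatisfiable and can be rejected at once.

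The list $S_1,\dots,S_M$ is formed as follows. For each walk $w$ with $m$ vertices, list each subset of $V(w)$ exactly $2^{3m-|V(w)|}$ times. A uniform entry of the list is then a uniform subset of the variables of a uniform walk.

*Local distributions.* Assume the hypotheses of (ii). Replace $X$ by $(X+I/N)/(1+1/N)$, keeping the notation $y_U$. The new matrix is positive semidefinite and has the same form, and no entry has shrunk by a factor of more than $2$. The violation indicator of each clause now has $\widetilde{\mathbb E}$-value at most $1/N$.

Let $\mathcal P=\operatorname{span}\{\chi_S:S\in\mathcal F\}$, so that $\widetilde{\mathbb E}f^2\ge0$ for $f\in\mathcal P$. An indicator is its own square. Hence, for $W\in\mathcal F$,
$$\mu_W(\alpha)=\widetilde{\mathbb E}\,\mathbf 1[x_W=\alpha]$$
is a probability distribution on $\{\pm1\}^W$. These distributions have consistent marginals. By Parseval's identity, the collision probability of $\mu_W$ is
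$$q(W):=\sum_\alpha\mu_W(\alpha)^2=2^{-|W|}\sum_{U\subset W}y_U^2 . \tag{5}$$

*Adding one clause.* Let $W=V(w)\cup V(w')$ for two walks with at most $m$ vertices. We claim that, for a uniform clause $u$,
$$\mathbb E_u\,q(W\cup V(u))\le0.95\,q(W)+1/N . \tag{6}$$
For $\alpha$ with $\mu_W(\alpha)>0$, let $\nu_{u,\alpha}$ be the conditional law of $x_{V(u)}$ given $x_W=\alpha$ under $\mu_{W\cup V(u)}$. Then
$$q(W\cup V(u))=\sum_\alpha\mu_W(\alpha)^2\,\|\nu_{u,\alpha}\|_2^2 .$$
The conditional law of a single variable does not depend on $u$. Let $x^\alpha$ assign to each variable a most likely conditional value. This assignment violates at least a tenth of the clauses.

Let $u$ be one of them, and let $\beta_u$ be its unique violating assignment. Every other assignment to $V(u)$ disagrees with $x^\alpha$ in some variable, so it has conditional probability at most $1/2$. Hence $\|\nu_{u,\alpha}\|_2^2\le\frac12+\nu_{u,\alpha}(\beta_u)$. For the remaining clauses we use $\|\nu_{u,\alpha}\|_2^2\le1$. Finally, for every clause $u$,
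$$\sum_\alpha\mu_W(\alpha)^2\,\nu_{u,\alpha}(\beta_u)\le\mu_{V(u)}(\beta_u)\le1/N .$$
Averaging over $u$ gives (6).

*Adding a walk.* Define a second linear functional by $\Lambda\chi_U=y_U^2$. By the Schur product theorem, $(f,g)\mapsto\Lambda(fg)$ is a positive semidefinite form on $\mathcal P$.

Let $Z_W=2^{-|W|}\sum_{U\subset W}\chi_U$, the indicator that all variables in $W$ equal $1$. Then $Z_WZ_{W'}=Z_{W\cup W'}$, and $\Lambda Z_W=q(W)$ by (5).

For a function $f$ from clauses to $\mathcal P$, put $\bar f=\mathbb E_uf(u)$ and define the seminorm $\|f\|^2=\mathbb E_u\Lambda(f(u)^2)$. Let $P$ be the averaging operator of the graph. Diagonalizing the form on $\mathcal P$ reduces the following bounds to the scalar case, where they follow from Jensen's inequality and (F3):
$$\Lambda(\bar f^{\,2})\le\|f\|^2,\qquad\|Pf-\bar f\|\le0.01\|f\| .$$

For $1\le j\le m$, let $f_j(u)$ be the average of $Z_{V(w)}$ over walks $w$ with $j$ vertices starting at $u$. Then $\|f_1\|\le1$. With $g=Pf_j-\bar f_j$, we have
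$$f_{j+1}(u)=Z_{V(u)}\bar f_j+Z_{V(u)}g(u).$$
We bound the two terms separately.

For the first, let $w,w'$ be independent uniform walks with $j$ vertices. By (6), its squared seminorm is
$$\mathbb E_{w,w',u}\,q\big(V(w)\cup V(w')\cup V(u)\big)\le0.95\,\Lambda(\bar f_j^{\,2})+1/N\le0.95\|f_j\|^2+1/N .$$
For the second, write $Z=Z_{V(u)}$. Both $Zg(u)$ and $(1-Z)g(u)$ belong to $\mathcal P$, and their squares sum to $g(u)^2$. So the second term has seminorm at most $\|g\|\le0.01\|f_j\|$.

Since $\sqrt{0.95}+0.01<0.99$, we obtain $\|f_{j+1}\|\le0.99\|f_j\|+N^{-1/2}$. Therefore
$$\|f_m\|\le0.99^{m-1}+100N^{-1/2}=O(N^{-0.014}).$$

*Conclusion.* The symmetric difference of independent uniform subsets of $V(w)$ and $V(w')$ is a uniform subset of their union. By (5),
$$\frac1{M^2}\sum_{i,j}y_{S_i\triangle S_j}^2=\mathbb E_{w,w'}\,q\big(V(w)\cup V(w')\big)=\Lambda(\bar f_m^{\,2})=O(N^{-0.028}).$$
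Returning to the original $X$ multiplies this sum by at most $4$. For large $N$ the result is at most $N^{-1/50}$, which proves (ii). □

**Proof of Lemma 4.** Since $t\ne0$, all $\mu_v$ are nonzero. Suppose that fewer than a quarter of them are spread. For an edge $e=vw$, let $\nu_e=\pi_{ev}\mu_v=\pi_{ew}\mu_w$. Call $e$ *good at* $v$ if $\|\nu_e\|_\infty\ge\|\mu_v\|_1/20$.

If $\mu_v$ is not spread, some label $\ell$ has $|\mu_v(\ell)|>\|\mu_v\|_1/10$. For a random edge $e\ni v$, consider the other labels that $\pi_{ev}$ identifies with $\ell$. By (F4), their total $\ell_1$ mass has expectation at most $\|\mu_v\|_1/200$. With probability at least $9/10$ this mass is at most $\|\mu_v\|_1/20$, and then $e$ is good at $v$.

By regularity, a fraction at least $1-2(\frac14+\frac1{10})=\frac3{10}$ of the edges are good at both ends.

Label the vertices independently, giving $v$ the label $\ell$ with probability $|\mu_v(\ell)|/\|\mu_v\|_1$. Take an edge $e$ that is good at both ends, and an index $j$ maximizing $|\nu_e(j)|$. The label of each endpoint projects to $j$ with probability at least $1/20$, so $e$ is satisfied with probability at least $1/400$. The expected fraction of satisfied edges is thus at least $3/4000>1/2000$, a contradiction. □
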